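# The Optimal Accuracy of Conditional Density Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional density filtering (C-DF) replaces the conditional sufficient statistics of a Gibbs sampler by running sums, in which each observation is permanently paired with a plug-in value of the other parameters. Any consistent plug-ins are allowed, and we ask how close to the joint posterior the best choice can come. If all parameter blocks are drawn simultaneously, every choice fails unless the blocks are orthogonal. We propose a steered filter that draws blocks in turn and extrapolates its plug-ins. In every regular model its total variation error is $O(t^{-1/10})$ at all times $t$, or $O(T^{-1/6})$ at one prescribed time $T$. Neither exponent can be improved in general, even by a plug-in rule with unlimited memory and knowledge of the true parameter. The first is already optimal in linear regression with unknown variance.

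## 1 Introduction

When data arrive in a long stream, posterior computation must proceed without returning to old observations. Gibbs sampling is awkward in this setting. A full conditional may depend on the data through a small statistic, but that statistic also involves the other parameters and must be recomputed whenever they move.

Several approaches are available. Sequential Monte Carlo with rejuvenation (Chopin, 2002), sequential MCMC (Yang and Dunson, 2013) and generative filtering (Taylor et al., 2023) retain the data or jointly sufficient statistics. Alternatively, one can propagate a Gaussian approximation. Lee et al. (2025, 2026) prove online Bernstein–von Mises theorems for such schemes, with error $t^{-1/2}$ up to logarithms in fixed dimension. These schemes store a full precision matrix.

Conditional density filtering (Guhaniyogi, Qamar and Dunson, 2014; hereafter GQD) stores only a surrogate conditional sufficient statistic (SCSS) for each block. Gutierrez and Guhaniyogi (2022) extend it to changing partitions. The convergence theorem of GQD assumes that a product of plug-in conditionals approaches the posterior. We will see that this assumption fails when the blocks are not orthogonal. It therefore remains to decide whether SCSS can produce draws from a correlated posterior at all, and how accurately.

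We treat the plug-ins as controls. By deliberately overshooting on new observations, a filter can make an SCSS behave as though all observations had been processed at a new parameter value. This yields a one-pass Gibbs sampler that converges to the joint posterior. Overshooting also biases the statistics, and we prove that this cost is unavoidable. In the models of Section 3, making $M$ sweeps between times $T$ and $2T$, each ending with a small error $\varepsilon$, requires
$$
M\,(M+\varepsilon^{-2})\le C\varepsilon\sqrt T .
$$
The exponents $1/10$ and $1/6$ both follow from this inequality. To our knowledge, these are the first convergence rates and the first lower bounds for sampling a correlated posterior from SCSS.

The extrapolation is a batched form of the implicit gradient transport of Arnold et al. (2019), whose curvature error in optimization is analyzed by Cutkosky and Mehta (2020). The proofs also use the projection description of Gaussian Gibbs sampling (Amit, 1991), the comparison of a Gibbs sampler with its Bernstein–von Mises limit (Ascolani and Zanella, 2024), and the Hellinger affinity argument of Barron and Cover (1991).

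Section 2 defines the class of filters and the steered algorithm. Section 3 gives examples and explains the exponents. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. Proofs appear in Appendix A, and Appendix B constructs a pilot estimator.

## 2 Steered conditional density filtering

Let $\theta=(\theta_1,\dots,\theta_k)$ range over $\Theta=\Theta_1\times\dots\times\Theta_k\subset\mathbb R^p$. The data shards $D_1,D_2,\dots$ are i.i.d. with log-density $\ell(\theta^*;D)$, and $D^{(t)}=(D_1,\dots,D_t)$. The prior is $\prod_j\pi_{0,j}$, and the posterior at time $t$ is $\pi_t$.

### 2.1 Surrogate conditionals and filters

Given plug-ins $\phi^1,\phi^2,\dots\in\Theta$, the surrogate conditional of block $j$ is
$$
q_j^t(v)\propto\pi_{0,j}(v)\exp\Big\{\sum_{s\le t}\ell(v,\phi^s_{-j};D_s)\Big\},\qquad v\in\Theta_j. \tag{1}
$$
Suppose $\ell(\theta;D)=g_j(\theta_j)'h_j(D,\theta_{-j})$ up to terms free of $\theta_j$. Then (1) is determined by the SCSS
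$$
C_j^{(t)}=C_j^{(t-1)}+h_j(D_t,\phi^t_{-j}).
$$
This structure makes (1) cheap to store, but the error bounds do not require it.

**Definition.** A *filter* maintains an output $\tilde\theta^t\in\Theta$. At time $t$ it takes three steps.

1. It chooses $\phi^t$ as an arbitrary function of $D^{(t-1)}$, its earlier draws and private randomness.
2. It observes $D_t$ and updates (1).
3. For each block $j$ scheduled at time $t$, it replaces block $j$ of the output by a fresh, conditionally independent draw from $q_j^t$.

The schedule is fixed in advance. The *error* of the filter is
$$
\varepsilon_t=\mathbb E\,d_{TV}\big(\mathcal L(\tilde\theta^t\mid D^{(t)}),\ \pi_t\big).
$$
The filter is *consistent* if $\mathbb E\eta_t\to0$, where $\eta_t=t^{-1}\sum_{s\le t}|\phi^s-\theta^*|$.

Consistency is an averaged version of the requirement in GQD's definition of an SCSS. Their Algorithm 1, with exact sampling within blocks, schedules every block at every time and uses the previous conditional means as plug-ins.

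### 2.2 The steered algorithm

To first order, (1) depends on the plug-ins only through their average. We choose them so that, at each draw, this average equals the current Gibbs state.

As a safeguard we use a *pilot* $\check\theta^t\in\Theta$. This is an estimator based on $D^{(t)}$ such that
$$
\mathbb P\big(|\check\theta^t-\theta^*|>t^{-1/2+\delta}\big)=O(t^{-r})\quad\text{for all }\delta,r>0 .
$$
Appendix B constructs one in a single pass with $O(p)$ stored numbers.

> **Algorithm 1: steered C-DF**
>
> Fix $\alpha>0$ and draw times $0=t_0<t_1<\cdots$, and put $w_n=t_n-t_{n-1}$. Initialize $a^{-1}=a^0=\tilde\theta^0\in\Theta$. For $n=1,2,\dots$, with $j\equiv n \pmod k$:
>
> 1. **Extrapolate.** Let $\phi$ be the projection onto $\Theta$ of $(t_na^{n-1}-t_{n-1}a^{n-2})/w_n$.
> 2. **Update.** For $t_{n-1}<s\le t_n$, update every SCSS using $\phi^s=\phi$.
> 3. **Draw.** Redraw block $j$ of the output from $q_j^{t_n}$. Let $a^n$ be $a^{n-1}$ with block $j$ replaced by this draw.
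> 4. **Reset.** If $|a^n-\check\theta^{t_n}|>t_n^{-1/2+\alpha}$, set $a^n=\check\theta^{t_n}$.

When the projection is inactive, the plug-ins up to time $t_n$ sum to $t_na^{n-1}$. Beyond the SCSS, the algorithm stores $O(p)$ numbers.

## 3 Illustrating examples

### 3.1 Linear regression

Let $y=x_1'\beta_1+x_2'\beta_2+\lambda^{-1/2}\epsilon$ with $\epsilon\sim N(0,1)$, and take the blocks $\beta_1$, $\beta_2$ and $\lambda$. The SCSS for $\beta_1$ are
$$
\sum_s\phi^s_\lambda\,x_{1s}x_{1s}'\qquad\text{and}\qquad\sum_s\phi^s_\lambda\,x_{1s}(y_s-x_{2s}'\phi_2^s),
$$
and those for $\beta_2$ are symmetric. The cross-products $\sum_sx_{1s}x_{2s}'$ are never stored. The SCSS for $\lambda$ is the residual sum $\sum_s(y_s-x_s'\phi_\beta^s)^2$. Overshoots in opposite directions cancel, on average, in the statistics for $\beta$, but they accumulate in the residual sum.

This gives a heuristic for the exponents. Suppose draws are $t/r$ observations apart near time $t$. A Gibbs step has size $t^{-1/2}$, so the overshoot has size $rt^{-1/2}$. The residual sum is inflated by about $r^2$, which shifts $\lambda$ by $r^2/\sqrt t$ posterior standard deviations. Meanwhile the posterior moves by $r^{-1/2}$ standard deviations between draws. The two errors balance at $t^{-1/10}$. If only the last few draws need to be closely spaced, the inflation is of order $r$ and the balance is $t^{-1/6}$.

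### 3.2 Models with precision parameters

The lower bounds use the following structure.

**(P)** The parameter consists of a vector $\beta$ and positive scalars $\lambda_i$. Each $\lambda_i$ ranges over an interval and is a priori independent of all other coordinates. A shard consists of independent parts $D^i$, with log-densities
$$
\lambda_iu_i(\beta;D^i)+c_i(\lambda_i;D^i).
$$
For each $i$, the Hellinger distance between the laws of $D^i$ at $(\beta,\lambda_i^*)$ and $(\beta^*,\lambda_i^*)$ is at least $c|\beta-\beta^*|$.

We consider two kinds of partition:

- **(P1)** Condition (P) holds, and some $\lambda_i$ is a block by itself.
- **(P2)** Condition (P) holds, and every block contains some $\lambda_i$.

In normal regression the Hellinger affinity is $\mathbb E\exp\{-\lambda^*(x'(\beta-\beta^*))^2/8\}$. Hence (P) holds on compact parameter sets when $\mathbb Exx'$ is nonsingular. Section 3.1 is an instance of (P1). Two regressions with common coefficients and different variances, partitioned as $(\beta_1,\lambda_1)$ and $(\beta_2,\lambda_2)$, give an instance of (P2).

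## 4 Convergence behavior of filters

### 4.1 Notation and framework

The dimension is fixed, and we assume throughout that the model is *regular* in the following sense.

- **(A1)** Each $\Theta_j$ is compact and convex, $\theta^*$ is interior to $\Theta$, and each $\log\pi_{0,j}$ is Lipschitz.
- **(A2)** The function $\ell(\cdot;D)$ is $C^3$. Its derivatives of orders one to three are bounded on $\Theta$ by a variable $H(D)$ with finite moments of all orders.
- **(A3)** The function $\Lambda(\theta)=\mathbb E\{\ell(\theta;D)-\ell(\theta^*;D)\}$ is uniquely maximized at $\theta^*$. The information $J=-\nabla^2\Lambda(\theta^*)=\operatorname{Cov}\nabla\ell(\theta^*;D)$ is positive definite.

The examples above are regular when the predictors have all moments and the usual priors are restricted to compact sets, with precisions bounded away from zero.

Let $B=\operatorname{diag}(J_{11},\dots,J_{kk})$. The blocks are *orthogonal* if $J=B$. In Section 3.1 this means $\mathbb Ex_1x_2'=0$. Positive constants $c,C$ depend only on the model and prior unless stated otherwise.

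### 4.2 Simultaneous draws

**Proposition 4.1.** *If $J\ne B$, every consistent filter that redraws all blocks at every time satisfies $\liminf_t\varepsilon_t\ge c$.*

**Remark.** The obstruction is the one familiar from mean-field inference (Wang and Blei, 2019), and randomizing the plug-ins does not remove it. The proof also shows that condition (iii) of GQD's convergence theorem fails for consistent estimators when $J\ne B$.

### 4.3 Error bound for the steered filter

Define the cost of a schedule by
$$
K(t)=\sum_{n\ge1:\ t_n\le t}t_n/w_n .
$$
A schedule may be finite, in which case the filter stops at its last draw time.

**Theorem 4.2.** *Suppose $w_n\le At_n^{9/10}$ and $K(t)\le At^\kappa$ for all $n$ and $t$, where $\kappa<1/2$. Let $0<\alpha<\min(1/10,\ 1/4-\kappa/2)$. If $t_N$ is the last draw time up to $t$, then Algorithm 1 satisfies*
$$
\varepsilon_t\le C\Big\{\frac{K(t)}{\sqrt t}+\sum_{n\le N}\rho^{N-n}\sqrt{1-t_n/t}+t^{-1/5}\Big\}. \tag{2}
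$$
*Here $\rho<1$ depends only on $J$ and the partition, while $C$ may also depend on $A,\kappa,\alpha$ and the pilot. Moreover $\mathbb E\eta_t\le Ct^{(\kappa-1)/2}$, so the filter is consistent.*

**Corollary 4.3.** *In every regular model, the steered filter has the following guarantees.*

*(a) With $t_n=n^5$, we have $\varepsilon_t\le Ct^{-1/10}$ for all $t$.*

*(b) For each $T$ there is a schedule with $\varepsilon_T\le CT^{-1/6}$.*

*(c) With $t_n=\lceil n^\nu\rceil$ and $4<\nu\le5$, it makes $M\asymp T^{1/\nu}$ sweeps in $[T,2T]$, with error at most $C_\nu M^2/\sqrt T$ throughout.*

### 4.4 Optimality

**Theorem 4.4.** *Assume $J\ne B$ and either (P1) or (P2). For each $T$ in a sequence tending to infinity, take a filter and times $T\le s_1<\dots<s_M\le2T$, with $M\ge2$ under (P1) and $M\ge1$ under (P2). Suppose that*

- *every block is redrawn in each interval $(s_{i-1},s_i]$, $2\le i\le M$;*
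- *$\mathbb E\eta_{s_M}\to0$;*
- *$\max_i\varepsilon_{s_i}\le\varepsilon$, where $\varepsilon=\varepsilon(T)\to0$.*

*Then, for all large $T$,*
$$
M\,(M+\varepsilon^{-2})\le C\varepsilon\sqrt T. \tag{3}
$$

**Corollary 4.5.** *Suppose $J\ne B$.*

*(a) Under (P1) or (P2), every consistent filter has $\varepsilon_t\ge cT^{-1/10}$ for at least half of the times $t\in[T,2T]$, for all large $T$.*

*(b) Under (P2), filters designed separately for each horizon $T$, with $\mathbb E\eta_T\to0$, have $\varepsilon_T\ge cT^{-1/6}$ for all large $T$.*

**Remark.** These bounds match parts (a) and (b) of Corollary 4.3, and (3) matches part (c). In particular, vanishing error permits only $o(T^{1/4})$ sweeps between times $T$ and $2T$.

**Remark.** The lower bounds place no limit on the storage or computation of the plug-in rule, which may even depend on $\theta^*$. They arise from the requirement that outputs be drawn from the surrogate conditionals.

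## 5 Summary and future work

Surrogate conditional sufficient statistics suffice to sample a correlated posterior, provided blocks are drawn in turn and the plug-ins are steered. The best rate available across regular models is $t^{-1/10}$ at all times and $T^{-1/6}$ at a prescribed time. Both are polynomially slower than the rates of Gaussian schemes that keep the full precision matrix.

The results are asymptotic in fixed dimension, and we make no claim about performance at practical sample sizes. The lower bounds concern fixed schedules and plug-ins chosen before the current shard is seen. Some restriction on schedules is needed, since a rule that knows the posterior and may redraw until satisfied can run a rejection sampler. Open questions include plug-ins that use the current shard, the optimal rates for individual marginals, and the prescribed-time rate under (P1).

## Appendix

### A. Proofs

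Translate coordinates so that $\theta^*=0$. The symbol $\lambda_i^*$ continues to denote the positive true precision. We write *w.o.p.* for "with probability $1-O(t^{-r})$ for every $r$", uniformly over filters. We use Burkholder's inequality: for martingale differences and $r\ge2$,
$$
\mathbb E\Big|\sum_sX_s\Big|^r\le C_r\,\mathbb E\Big(\sum_s|X_s|^2\Big)^{r/2}.
$$

Fix $0<\delta\le1/20$, and put
$$
W_t=\sum_{s\le t}\nabla\ell(0;D_s),\quad \mu_t=\frac{J^{-1}W_t}{t},\quad R_t=\sum_{s\le t}|\phi^s|^2,\quad e_t=\eta_t+t^{-1/2+\delta}.
$$
Then $\eta_t^2\le R_t/t$. A variance calculation gives
$$
t\,\mathbb E|\mu_s-\mu_t|^2\le C(1-s/t),\qquad t/2\le s\le t. \tag{4}
$$
For block $j$, let
$$
F(v)=\sum_{s\le t}\{\ell(v,\phi^s_{-j};D_s)-\ell(0,\phi^s_{-j};D_s)\}.
$$
Let $m=m_j^t$ maximize $F$, and put $G=G_j^t=\nabla F(0)$.

**Lemma A.1.** *There is $e_0>0$ such that, for every filter, the following hold w.o.p. whenever $e_t\le e_0$.*

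*(a) $|m|\le Ce_t$ and $|G-tJ_{jj}m|\le Cte_t|m|$.*

*(b) $d_{TV}(q_j^t,N(m,J_{jj}^{-1}/t))\le Ce_t$. Under $q_j^t$, the density of $z=\sqrt t(v-m)$ is at most $Ce^{-c|z|^2}$.*

*(c) If $R_t\le\sqrt t$, then*
$$
tJ_{jj}m=W_{t,j}-J_{j,-j}\sum_{s\le t}\phi^s_{-j}+O(R_t+t^{1/4+\delta}).
$$

*Proof.* For fixed $v$, center the summands of $F$, $\nabla F$ and $\nabla^2F$ at their conditional means. By (A2) and the inequalities of Burkholder and Markov, the centered sums are at most $t^{1/2+\delta}$ w.o.p. Their Lipschitz constants in $v$ are $O(t)$ w.o.p., so a union bound over a $t^{-1}$-net makes the estimate uniform. Each conditional mean is within $C|\phi^s|$ of its value at $\phi^s=0$. Thus, with $\Lambda_j(v)=\Lambda(v,0)$,
$$
\sup_v\big|\nabla^i(F/t-\Lambda_j)(v)\big|\le Ce_t,\qquad i=0,1,2. \tag{5}
$$

By (A3), $\Lambda_j$ is strongly concave on a ball about zero and at most $-c$ outside it. For small $e_0$ the same holds for $F/t$. Since $F(0)=0$ and $|G|\le Cte_t$, we obtain
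$$
|m|\le Ce_t,\qquad\nabla F(m)=0,\qquad F(v)-F(m)\le-ct|v-m|^2\quad\text{on }\Theta_j .
$$
Also $\nabla^2F(v)/t=-J_{jj}+O(e_t+|v|)$. Integrating this from $0$ to $m$ proves (a).

In the coordinate $z$, the log-density of $q_j^t$ relative to its value at $z=0$ equals
$$
-\tfrac12z'J_{jj}z+O\big(e_t(1+|z|^3)\big),
$$
and it is at most $C-c|z|^2$. Use $|e^x-e^y|\le|x-y|\max(e^x,e^y)$, and note that the Gaussian mass outside the domain is exponentially small. The unnormalized densities then differ by $O(e_t)$ in $L^1$. Normalizing proves (b).

For (c), let $X_s=\nabla_j\ell(0,\phi^s_{-j};D_s)-\nabla_j\ell(0;D_s)$. Its conditional mean is $-J_{j,-j}\phi^s_{-j}+O(|\phi^s|^2)$. Center $X_s$ and multiply by the predictable indicator $1\{R_s\le\sqrt t\}$. The squares of the resulting differences sum to at most $C\sqrt t\max_{s\le t}(1+H(D_s))^2$. The martingale therefore has $r$th moment $O(t^{r/4+1})$, and is at most $t^{1/4+\delta}$ w.o.p. This gives the stated expansion with $G$ on the left. By (a), replacing $G$ with $tJ_{jj}m$ costs at most $Cte_t^2\le C(R_t+t^{2\delta})$. ∎

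Apply the lemma with a single block and $\phi^s=0$. W.o.p., the maximum likelihood estimator $m$ and the posterior satisfy
$$
\sqrt t\,|m-\mu_t|+d_{TV}\big(\pi_t,N(\mu_t,J^{-1}/t)\big)\le Ct^{-1/2+2\delta}. \tag{6}
$$
Put $Z_t=\sqrt t(\tilde\theta^t-\mu_t)$. Under the *ideal law* of $(D^{(t)},Z_t)$, the vector $Z_t$ is $N(0,J^{-1})$ and independent of the data. By (6), the total variation distance between the actual and ideal laws differs from $\varepsilon_t$ by $O(t^{-1/5})$.

Whenever block $j$ is drawn at time $s$, we maximally couple the draw with
$$
m_j^s+\xi/\sqrt s,\qquad \xi\sim N(0,J_{jj}^{-1}). \tag{7}
$$
Here $\xi$ is independent of the whole data sequence and of everything generated before that draw. Lemma A.1(b) bounds the probability that the coupling fails.

#### Proof of Proposition 4.1

The symmetric matrix $J-B$ is nonzero and has trace zero, so $J\not\preceq B$. Hence $B^{-1}\not\preceq J^{-1}$, and there is a vector $\omega$ with
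$$
e^{-\omega'B^{-1}\omega/2}<e^{-\omega'J^{-1}\omega/2}. \tag{8}
$$
By (7) and consistency, $Z_t=X+\xi$ with probability $1-o(1)$, where $\xi\sim N(0,B^{-1})$ is independent of $X$. Therefore
$$
|\mathbb Ee^{i\omega'Z_t}|\le e^{-\omega'B^{-1}\omega/2}+o(1).
$$
The same expectation is within $2\varepsilon_t+o(1)$ of $e^{-\omega'J^{-1}\omega/2}$, and (8) gives the result. ∎

The product law in GQD's condition (iii) evaluates every observation at one consistent estimate $\hat\theta$. Taking the net over all of $\Theta$ gives (5) with $|\hat\theta|$ in place of $\eta_t$, so the same argument applies.

#### Proof of Theorem 4.2

Take $\delta=\alpha/2$ and $L=\lceil\log^2t\rceil$. We may assume that $t$ is large. The bound on $w_n$ gives $t_{N-2L}\ge t/2$, and $t_n\le Ct_{n-2}$ for $n\ge3$.

*Step 1: the plug-ins.* W.o.p., $|\check\theta^s|\le s^{-1/2+\delta}$ for all $s\in[t^\delta,t]$. The reset rule then ensures
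$$
|a^n|\le2t_n^{-1/2+\alpha}\qquad\text{for }t^\delta\le t_n\le t. \tag{9}
$$
We have $t_n/w_n\le At_n^\kappa$. So once $t_{n-2}\ge t^\delta$, the extrapolated point is $O(t_n^{\kappa-1/2+\alpha})=o(1)$ and the projection is inactive. Earlier steps use only $O(t^\delta)$ observations. Telescoping gives, for $N-2L\le n\le N$,
$$
\sum_{s\le t_n}\phi^s=t_na^{n-1}+O(t^\delta),\qquad R:=R_{t_N}\le Ct^\delta+Ct^{2\alpha}K(t)=o(\sqrt t). \tag{10}
$$
In particular, $e_{t_n}\le Ct^{-1/4}$ at these times.

Let $\xi_n$ be the variable in (7) at step $n$, padded with zeros to a vector in $\mathbb R^p$. Let $\mathcal G$ be the event that

- the pilot bounds above hold, and $\sqrt t|\mu_s|\le t^\delta$ for $t/2\le s\le t$;
- at each of the last $2L$ steps, the conclusions of Lemma A.1 hold, the coupling succeeds, and $|\xi_n|\le t^\delta$.

Then $\mathbb P(\mathcal G^c)\le CLt^{-1/4}\le Ct^{-1/5}$.

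*Step 2: a Gaussian recursion.* Put $z^n=\sqrt t(a^n-\mu_t)$, and let $\hat z^n$ be its value before the reset test. If step $n$ updates block $j$, let $P_n$ be the linear map that replaces $z_j$ by $-J_{jj}^{-1}J_{j,-j}z_{-j}$. Let $\zeta_n$ be supported on block $j$, where it equals
$$
\sqrt t(m_j^{t_n}-\mu_{t,j})-(P_nz^{n-1})_j .
$$
Lemma A.1(c), (10) and the identity $W_s=sJ\mu_s$ give, on $\mathcal G$,
$$
\hat z^n=P_nz^{n-1}+\sqrt{t/t_n}\,\xi_n+\zeta_n,\qquad |\zeta_n|\le Cb_n, \tag{11}
$$
where $b_n=R/\sqrt t+t^{-1/5}+\sqrt t|\mu_{t_n}-\mu_t|$.

The map $P_n$ is the orthogonal projection onto $\{z:(Jz)_j=0\}$ for the inner product defined by $J$. These $k$ subspaces intersect only at zero, so a product of $k$ consecutive projections is a strict contraction in that norm. Hence any product of $i$ consecutive projections has Euclidean norm at most $C\rho^i$, with $\rho<1$.

*Step 3: resets.* Work on $\mathcal G$ and within the last $2L$ steps. If there is no reset strictly between steps $i$ and $n$, then (11) gives
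$$
|\hat z^n|\le C\rho^{n-i}|z^i|+Ct^\delta .
$$
A reset requires $|\hat z^n|\ge t^\alpha/2$ and leaves $|z^n|\le Ct^\delta$. So one reset rules out any later one. If there is none in the first $L$ steps, the initial value $O(t^\alpha)$ has been multiplied by $C\rho^L$, which again rules out any later one. Thus the last $L$ steps contain no reset, and $Z_t=z^N$ on $\mathcal G$.

*Step 4: second moments.* Start from an independent $y^{N-L}\sim N(0,J^{-1})$ and set $y^n=P_ny^{n-1}+\xi_n$. This is the stationary Gibbs sampler for $N(0,J^{-1})$, and it is independent of the data. On $\mathcal G$, for $N-L\le n\le N$,
$$
|z^n-y^n|\le C\rho^{n-N+L}\big(t^\alpha+|y^{N-L}|\big)+C\sum_{i=N-L+1}^n\rho^{n-i}\big\{b_i+(1-t_i/t)|\xi_i|\big\}. \tag{12}
$$
By (4) and (10), $\mathbb E[b_i^2;\mathcal G]\le C$. Hence $\mathbb E[t|a^N|^2;\mathcal G]\le C$. By (9) and compactness, $\mathcal G^c$ contributes at most $Ct^{2\alpha-1/5}+o(1)$.

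Since $t$ was arbitrary, $\mathbb E|a^n|^2\le C/t_n$ for every $n\ge1$. Projection onto $\Theta$ does not increase the norm, so
$$
\mathbb ER\le C\sum_{n\le N}w_n\Big(\frac{t_n}{w_n}\Big)^2\frac1{t_n}=CK(t).
$$
Applying this at the first draw time at or after $t$ gives the bound on $\mathbb E\eta_t$. Together with (4), it also gives
$$
\mathbb Eb_n\le C\big\{K(t)/\sqrt t+t^{-1/5}+\sqrt{1-t_n/t}\big\}. \tag{13}
$$

*Step 5: total variation.* Consider one of the last $k$ steps, and condition on the data and all earlier steps. Compare the law of $z^n$ with that of $P_nz^{n-1}+\xi_n$. Apart from an event of probability $O(t^{-1/5})$, (11) describes a Gaussian update with mean shift $\zeta_n$ and variance factor $t/t_n$. The expected total variation distance is therefore at most $C\{\mathbb Eb_n+1-t_n/t\}$. Replace these $k$ steps successively by exact Gaussian Gibbs steps, paying the sum of these bounds.

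A full Gaussian sweep started at $z$ has mean linear in $z$. Its covariance is fixed and nonsingular, since each block receives its own nondegenerate noise. Sweeps started at $z$ and $y$ are thus within $C|z-y|$ in total variation. Replacing the starting point $z^{N-k}$ by $y^{N-k}$ costs at most
$$
C\,\mathbb E\big[|z^{N-k}-y^{N-k}|;\mathcal G\big]+\mathbb P(\mathcal G^c),
$$
and produces the ideal law. Now (12) and (13) give (2). ∎

#### Proof of Corollary 4.3

For $t_n=\lceil n^\nu\rceil$ we have $w_n\asymp t_n^{1-1/\nu}$ and $K(t)\asymp t^{2/\nu}$. Also $1-t_{N-i}/t\le C(i+1)t^{-1/\nu}$. Hence (2) is
$$
O\big(t^{2/\nu-1/2}+t^{-1/(2\nu)}\big).
$$
The first term dominates when $\nu\le5$, which proves (a) and (c).

For (b), use the times $T-i^3\lfloor T^{2/3}\rfloor$, $i\ge0$, that are at least $T/2$. Precede them by all ninth powers below $T/2$ except the largest. The gap between the two groups is of order $T^{8/9}$, and $w_n\le Ct_n^{8/9}$ throughout. We have $K(t)\le Ct^{2/9}$ for $t<T/2$, and
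$$
K(T)\le CT^{2/9}+CT^{1/3}\sum_{i\ge1}i^{-2}.
$$
So Theorem 4.2 applies with $\kappa=1/3$, uniformly in $T$. Up to exponentially small terms, the sum in (2) is at most $T^{-1/6}\sum_i\rho^ii^{3/2}$. ∎

#### Three lemmas for the lower bound

Consider any filter, and put $\bar\varepsilon_t=\varepsilon_t+t^{-1/5}$. Let $\tau_j=\tau_j(t)$ be the last draw time of block $j$ up to $t$, or zero if there is none. Put $\tau=\min_j\tau_j$. The first lemma says that accurate draws must be recent.

**Lemma A.2.** $t-\tau\le C\bar\varepsilon_t^2\,t$.

*Proof.* Put $w=t-\tau$, and choose a coordinate in a block with $\tau_j=\tau$. Let $Z$ and $V$ be that coordinate of $Z_t$ and of $J^{-1}(W_t-W_\tau)/\sqrt t$. The sum $Z+V$ is determined at time $\tau$, so it is independent of $V$.

Under the ideal law, $Z\sim N(0,\sigma^2)$ is independent of $V$. The covariance of $1\{Z+V>0\}$ and $1\{V>0\}$ is then
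$$
\mathbb E\big[\big(\Phi(V/\sigma)-\tfrac12\big)\big(1\{V>0\}-\mathbb P(V>0)\big)\big].
$$
The integrand is nonnegative. Restrict it to $\{V\ge\sqrt{w/t}\}$ and apply the central limit theorem to $V\sqrt{t/w}$. The covariance is at least $c\sqrt{w/t}$ once $w$ exceeds a constant. The actual covariance is zero, so $\sqrt{w/t}\le C\bar\varepsilon_t$. Bounded $w$ is covered because $\bar\varepsilon_t^2t\ge1$. ∎

Now assume (P). Let $d_j^s$ be the norm of the $\beta$-coordinates of $\phi^s$ that lie outside block $j$. Define
$$
\Gamma_j(t)=\sum_{s\le\tau_j}(d_j^s)^2,\qquad S(t)=\sum_j\ \sum_{\tau<s\le\tau_j}d_j^s .
$$
The second lemma says that a precision parameter is biased by the accumulated squared overshoot.

**Lemma A.3.** *If block $j$ contains a precision, then $\mathbb E\min\{1,\Gamma_j(t)/\sqrt t\}\le C\bar\varepsilon_t$.*

*Proof.* We may assume that $\bar\varepsilon_t$ is small, so that $\tau_j\ge t/2$ by Lemma A.2. Write $\lambda$ for the precision, $u$ for its function in (P), and $v$ for the other coordinates of block $j$. Let $\beta^s(v)$ take its coordinates in block $j$ from $v$ and the rest from $\phi^s$. Put
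$$
U(v)=\sum_{s\le\tau_j}\{u(\beta^s(v);D_s)-u(\beta^*;D_s)\}.
$$
Let $q^\circ$ be the posterior of $\lambda$ at time $\tau_j$ when every other parameter is fixed at its true value. Under $q_j^{\tau_j}$, the conditional density of $\lambda$ given $v$ is proportional to $e^{\lambda U(v)}q^\circ(\lambda)$.

The variable $\exp\{\lambda^*(u(\beta;D)-u(\beta^*;D))/2\}$ has mean equal to the Hellinger affinity, which is at most $e^{-c|\beta-\beta^*|^2}$. Successive conditioning gives
$$
\mathbb E\exp\{\lambda^*U(v)/2+c\,\Gamma_j(t)\}\le1 .
$$
Apply Markov's inequality on a $t^{-1}$-net, and use that $U$ is $O(t)$-Lipschitz w.o.p. With probability $1-O(1/t)$,
$$
\sup_vU(v)\le-c\,\Gamma_j(t)+C\log t. \tag{14}
$$

Let $m^\circ$ be the maximum likelihood estimator in the submodel defining $q^\circ$. Let $f$ be the density of $z=\sqrt{\tau_j}(\lambda-m^\circ)$ under $q^\circ$. Write $\psi(x)$ for the probability of $\{z>0\}$ under the density proportional to $e^{xz}f(z)$. Then
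$$
\psi'(x)=\operatorname{Cov}_x(z,1\{z>0\})\ge\mathbb P_x(z\le0)\,\mathbb P_x(z>1),
$$
so $\psi$ is nondecreasing. Apply Lemma A.1(b) to the submodel. W.o.p., $\psi(0)\le\frac12+Ct^{-1/5}$ and $c\le\psi'\le C$ on $[-1,1]$.

By (14), the tilt $x=U(v)/\sqrt{\tau_j}$ is at most $-c\min\{1,\Gamma_j(t)/\sqrt t\}+Ct^{-1/2}\log t$, where we may take $c\le1$. Hence the output $\tilde\lambda^t$ satisfies
$$
\mathbb P(\tilde\lambda^t>m^\circ)\le\tfrac12-c\,\mathbb E\min\{1,\Gamma_j(t)/\sqrt t\}+Ct^{-1/5}. \tag{15}
$$

Since $\beta^*$ maximizes each $\mathbb Eu_i$, we have $\mathbb E\nabla u_i(\beta^*;D)=0$. Thus $J$ has no off-diagonal entries in the row of $\lambda$. By (6) for the submodel, (4) and Lemma A.2,
$$
\sqrt t\,\mathbb E|m^\circ-\mu_{t,\lambda}|\le Ct^{-1/5}+C\sqrt{1-\tau_j/t}\le C\bar\varepsilon_t .
$$
The event in (15) therefore has probability at least $\frac12-C\bar\varepsilon_t$ under the ideal law, and hence, with a larger $C$, under the actual law. Comparing with (15) proves the lemma. ∎

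The third lemma says that the plug-ins must move between draws in order to create dependence between blocks.

**Lemma A.4.** *Suppose $J\ne B$. There is $c_1>0$ such that, along any sequence of filters and times $t\to\infty$ with $\varepsilon_t\to0$ and $\mathbb E\eta_t\to0$, eventually*
$$
\mathbb P\big(S(t)\ge c_1\sqrt t\big)\ge c_1 .
$$

*Proof.* By Lemma A.2, $\tau/t\to1$. Apply (7) to the last draw of each block, with noise $\xi_j$. All these couplings succeed with probability $1-o(1)$. The vectors $Z_t$ and $\sqrt t\mu_t$ are tight, so each $\sqrt t\,m_j^{\tau_j}$ is tight. Lemma A.1(a) then yields
$$
\sqrt t\,m_j^{\tau_j}=J_{jj}^{-1}G_j^{\tau_j}/\sqrt t+o_P(1).
$$

The conditional mean of $\nabla_j\ell(0,\phi^s_{-j};D_s)$ vanishes when $d_j^s=0$, whatever precisions are plugged in. Indeed, its $\beta$-components are then linear combinations of components of the vectors $\mathbb E\nabla u_i(\beta^*;D)$, and its precision components are means of true scores. By (A2), the conditional mean is therefore $O(d_j^s)$ in general.

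It follows that $G_j^{\tau_j}-G_j^\tau$ is $O(S(t))$ plus a martingale of variance $O(t-\tau)=o(t)$. Using (4) as well,
$$
Z_t=X+\xi+\Delta+o_P(1),\qquad|\Delta|\le CS(t)/\sqrt t,
$$
where $X_j=J_{jj}^{-1}G_j^\tau/\sqrt t-\sqrt t\,\mu_{\tau,j}$. The vector $X$ is determined before any of the last draws, so it is independent of $\xi\sim N(0,B^{-1})$. With $\omega$ from (8),
$$
e^{-\omega'J^{-1}\omega/2}\le e^{-\omega'B^{-1}\omega/2}+C\,\mathbb E\min\{1,S(t)/\sqrt t\}+o(1).
$$
So the expectation is eventually at least a constant $2c_1>0$, which implies the claim. ∎

#### Proof of Theorem 4.4

It suffices to treat $\varepsilon\ge T^{-1/5}$. A smaller value could be raised to $T^{-1/5}$, where (3) gives a contradiction for large $T$. Thus $\bar\varepsilon_{s_i}\le2\varepsilon$.

The windows $(\tau(s_i),s_i]$ are disjoint. By Lemma A.2, their lengths $l_i$ satisfy
$$
\sum_il_i\le CT\min(1,M\varepsilon^2). \tag{16}
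$$
Call window $i$ *active* if $S(s_i)\ge c_1\sqrt T$. Apply Lemma A.4 to the window least likely to be active for each $T$. For large $T$, every window is active with probability at least $c_1$.

Let $Q_i$ be the sum of the squares of the terms in $S(s_i)$. There are at most $kl_i$ terms, so an active window has $Q_i\ge c_1^2T/(kl_i)$.

Under (P2), put $M'=M$. Then $\sum_{i\le M'}Q_i\le\sum_j\Gamma_j(s_M)$.

Under (P1), put $M'=M-1$, and let $j_0$ be the block consisting of one precision. Then $d_j^s\le d_{j_0}^s$ for every $j$, and block $j_0$ is redrawn after $s_{M-1}$. Hence $\sum_{i\le M'}Q_i\le k\,\Gamma_{j_0}(s_M)$.

In both cases $M'\ge M/2$, and Lemma A.3 gives
$$
\mathbb E\min\Big\{1,\ T^{-1/2}\sum_{i\le M'}Q_i\Big\}\le C\varepsilon. \tag{17}
$$
With probability at least $c_1/2$, at least $c_1M'/2$ of the first $M'$ windows are active. On this event, the Cauchy–Schwarz inequality and (16) give
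$$
\sum_{i\le M'}Q_i\ \ge\ cT\sum_{i\le M'\text{ active}}\frac1{l_i}\ \ge\ \frac{cTM^2}{\sum_il_i}\ \ge\ cM(M+\varepsilon^{-2}).
$$
Since $\varepsilon\to0$, (17) forces (3). ∎

#### Proof of Corollary 4.5

For (a), put $\varepsilon=c_0T^{-1/10}$. Suppose that, for infinitely many $T$, more than half of the times in $[T,2T]$ have error below $\varepsilon$. Select $M\ge c\varepsilon^{-2}$ of them, spaced more than $C\varepsilon^2T$ apart. By Lemma A.2, every block is redrawn between consecutive selected times. Then (3) gives $\varepsilon^{-4}\le C\varepsilon\sqrt T$, which is false for small $c_0$.

For (b), suppose $\varepsilon_T\le\varepsilon=c_0T^{-1/6}$ infinitely often, and take $M=1$ and $s_1=T$. Then (3) gives $\varepsilon^{-2}\le C\varepsilon\sqrt T$, which is again false for small $c_0$. ∎

### B. A one-pass pilot estimator

For each large $n=2^i$, use observations $n+1,\dots,2n$, and put $h=1/\log n$.

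Divide the first half of these observations among the $O(h^{-p})$ points of an $h$-net of $\Theta$, obtained by projecting a grid. At each point $\theta$, average $\ell(\theta;D)-\ell(\theta^\dagger;D)$ over its batch, where $\theta^\dagger$ is a fixed reference point. Retain only the best point so far.

Divide the second half into $\lceil\log^3n\rceil$ batches. Starting from the best point, take one projected gradient ascent step per batch, using the batch average gradient and step size $h$. The whole procedure stores $O(p)$ numbers.

Every batch has size at least $n/(\log n)^C$. For any $\delta\in(0,1/2)$, Burkholder's inequality shows that w.o.p. all batch averages are within $n^{-1/2+\delta}$ of their conditional means. Since $-C|\theta|^2\le\Lambda(\theta)\le-c|\theta|^2$, the best net point has norm $O(h)$. Near zero,
$$
|\theta+h\nabla\Lambda(\theta)|\le(1-ch)|\theta|.
$$
The iterates therefore stay near zero, and the last has norm at most $Ce^{-c\log^2n}+Cn^{-1/2+\delta}$.

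Let $\check\theta^t$ be the result of the most recently completed segment, which has $n\ge t/4$. As $\delta$ was arbitrary, this is a pilot.
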